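# A short proof of the asymptotic normality of high sample expectiles

Claude

*Autonomous unpublished manuscript*

**Abstract**

Daouia, Girard and Stupfler showed that the asymmetric least squares estimator of an intermediate expectile is asymptotically Gaussian, for independent data with a Pareto-type right tail of index $0<\gamma<1/2$ and a sufficiently integrable left tail. We give a one-page proof, assuming a finite second moment on the left. The estimation error is exactly a sum of independent variables divided by a slope. The slope is at least one, which gives consistency, and binomial counts determine its limit. No convex-optimization lemma, Gaussian approximation, inversion of distribution functions or theorem on regular variation is used. The same identity gives a necessary and sufficient condition for the Gaussian limit along a given sequence of levels, and shows that the limit holds along all intermediate sequences if and only if the variance is finite. Under second-order, bias and rate conditions, it also yields the limit law of the extrapolated estimators.

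**Key words:** Asymmetric least squares; Asymptotic normality; Expectiles; Extrapolation; Heavy tails.

## 1 Introduction

Expectiles are to the mean what quantiles are to the median. Newey and Powell (1987) defined the expectile of order $\tau\in(0,1)$ of an integrable variable $Y$ as

$$\xi_\tau=\operatorname*{argmin}_{\theta\in\mathbb R}\mathbb E\{\eta_\tau(Y-\theta)-\eta_\tau(Y)\},\qquad \eta_\tau(y)=|\tau-\mathbb 1\{y\le 0\}|\,y^2 .$$

For $\tau\ge 1/2$ this is a coherent and elicitable risk measure [Bellini *et al.* (2014), Ziegel (2016)], and Kuan *et al.* (2009) proposed it as a Value-at-Risk (VaR). Since the levels of interest in risk management are close to one, a limit theory is needed in which $\tau=\tau_n$ tends to one with the sample size $n$.

Such a theory was initiated by Daouia, Girard and Stupfler (2015), hereafter DGS. Its central result, their Theorem 2, is the asymptotic normality of the sample expectile when $\tau_n\to1$, $n(1-\tau_n)\to\infty$ and the right tail is of Pareto type with index $0<\gamma<1/2$. Their proof approximates the localized criterion by a parabola, with the help of three lemmas and of bounds on the mean and variance of an integral remainder, and ends with the convexity lemma of Geyer (1996). It tacitly uses a moment of order $2+\delta$ for the left tail, which became an explicit assumption in Daouia *et al.* (2018, Theorem 2).

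Two other routes have appeared since. Daouia *et al.* (2020) combine the first-order condition for expectiles with a Gaussian approximation of the tail quantile process. They obtain a functional result, under finite variance and a second-order tail condition. The simplest earlier route that we know of starts from the observation of Jones (1994) that expectiles are the quantiles of the survival function $\overline E(x)=\mathbb E(Y-x)_+/\mathbb E|Y-x|$. It is used by Daouia *et al.* (2023) in heavy-tailed regression, and is put forward as a simplification by Daouia *et al.* (2024) for short tails. Those papers also cover dependent data, which we do not. Even for independent data, that route calls for a linearization of the empirical version of the ratio $\overline E$, a central limit theorem at each moving threshold $\xi_{\tau_n}(1+u/\sqrt{n(1-\tau_n)})$, an expansion of $\overline E$ at the same scale, and an inversion.

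The purpose of this paper is to remove these steps. We use a central limit theorem at the single threshold $\xi_{\tau_n}$. Away from it we need only the law of large numbers for binomial counts, at fixed multiples of $\xi_{\tau_n}$ and with no rate. There is no local expansion and no remainder to bound. The tools are dominated convergence, Chebyshev's inequality, the law of large numbers, Lyapunov's theorem and Slutsky's lemma.

The ingredients have precedents. Dividing a score by a mean slope is a classical treatment of a scalar estimating equation, and the use of monotonicity in such equations goes back at least to Huber (1964). At fixed levels, Holzmann and Klar (2016) linearize the sample expectile, and Zwingmann and Holzmann (2020) use a population form of identity (2) below. Our contribution is to apply that identity to the empirical distribution in the tail, where it gives consistency and the limit law together.

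Section 2 sets out the model and the identity. Section 3 states the results at intermediate and extreme levels. Section 4 concludes, and the proofs are in the Appendix.

## 2 Setting and basic properties

Throughout, $Y_1,\dots,Y_n$ are independent copies of a variable $Y$ with $\mathbb E|Y|<\infty$, mean $\mu$ and survival function $\overline F$. Their average is $\overline Y_n$. We write $y_+=\max(y,0)$ and $y_-=\max(-y,0)$. No continuity or strict monotonicity of $\overline F$ is assumed.

For $1/2<\tau<1$, put $c_\tau=(2\tau-1)/(1-\tau)>0$. The criterion defining $\xi_\tau$ has derivative $-2(1-\tau)g_\tau(\theta)$, where

$$g_\tau(\theta)=\mu-\theta+c_\tau\,\mathbb E(Y-\theta)_+=\mu-\theta+c_\tau\int_\theta^\infty\overline F(y)\,dy. \tag{1}$$

Thus $\xi_\tau$ is the unique zero of the strictly decreasing function $g_\tau$. Computing $\{g_\tau(\theta)-g_\tau(\xi_\tau)\}/\theta$ from (1) gives, for every $\theta>0$,

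$$\int_1^{\xi_\tau/\theta}\big\{1+c_\tau\overline F(\theta x)\big\}\,dx=\frac{\mu}{\theta}-1+c_\tau\,\mathbb E\left(\frac Y\theta-1\right)_+ . \tag{2}$$

The integral is oriented. Its integrand is at least one, so $|\xi_\tau/\theta-1|$ is at most the absolute value of the right-hand side. Identity (2) holds for every integrable distribution, and in particular for an empirical one.

The right tail is of Pareto type with index $\gamma>0$ if $\overline F$ is everywhere positive and

$$\lim_{t\to\infty}\frac{\overline F(tx)}{\overline F(t)}=x^{-\alpha}\quad\text{for all }x>0,\qquad\text{where }\alpha=1/\gamma. \tag{3}$$

A sequence $(\tau_n)$ in $(0,1)$ is called *intermediate* if $\tau_n\to1$ and $v_n:=\sqrt{n(1-\tau_n)}\to\infty$.

## 3 Estimation of the expectile-based VaR

### 3.1 Estimation at intermediate levels

The asymmetric least squares estimator is the expectile of the empirical distribution,

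$$\widetilde\xi_{\tau_n}=\operatorname*{argmin}_{\theta\in\mathbb R}\sum_{i=1}^n\eta_{\tau_n}(Y_i-\theta).$$

Applying (2) to that distribution, with $\theta=\xi_{\tau_n}$, leads to the main result.

**Theorem 1.** *Suppose that (3) holds with $0<\gamma<1/2$ and that $\mathbb E(Y_-^2)<\infty$. For every intermediate sequence $(\tau_n)$,*

$$\sqrt{n(1-\tau_n)}\left(\frac{\widetilde\xi_{\tau_n}}{\xi_{\tau_n}}-1\right)\xrightarrow{d}\mathcal N\big(0,\gamma^2V(\gamma)\big),\qquad V(\gamma)=\frac{2\gamma}{1-2\gamma}. \tag{4}$$

This is Theorem 2 of DGS. As there, no second-order or bias condition is imposed. The assumption on $Y_-$ is weaker than the condition $\mathbb E(Y_-^{2+\delta})<\infty$ of Daouia *et al.* (2018).

The 2015 statement displays no such assumption. However, the proof of its Lemma 4 deduces $\mathbb E|Y|^a<\infty$ from $\gamma<1/a$, a condition that controls only $Y_+$. The next result shows that an assumption is needed and that Theorem 1 has the weakest possible one. It also settles every case allowed by the literal 2015 wording.

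**Proposition 1.** *Suppose only that $\mathbb E|Y|<\infty$ and that (3) holds with $0<\gamma<1/2$.*

*(i) For a given intermediate sequence, (4) holds if and only if $v_n(\overline Y_n-\mu)/\xi_{\tau_n}\xrightarrow{\mathbb P}0$.*

*(ii) If $\mathbb E(Y_-^2)=\infty$, then (4) fails for some nondecreasing intermediate sequence.*

### 3.2 Estimation at extreme levels

Consider now levels $\tau_n'<1$ such that $n(1-\tau_n')$ has a finite limit. Let $(\tau_n)$ be intermediate, so that $d_n:=(1-\tau_n)/(1-\tau_n')\to\infty$. Given estimators $\widehat\gamma$ of $\gamma$ and $\overline\xi_{\tau_n}$ of $\xi_{\tau_n}$, DGS adapt the extrapolation of Weissman (1978) and estimate $\xi_{\tau_n'}$ by

$$\overline\xi^{\star}_{\tau_n'}=d_n^{\widehat\gamma}\;\overline\xi_{\tau_n}.$$

Let $q_\tau$ be the $\tau$th quantile of $Y$, and let $U(t)=q_{1-1/t}$ for $t>1$. For $\rho<0$, the second-order condition $\mathcal C_2(\gamma,\rho,A)$ asks for a function $A$ of constant sign, tending to zero at infinity, such that

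$$\lim_{t\to\infty}\frac1{A(t)}\left[\frac{U(tx)}{U(t)}-x^\gamma\right]=x^\gamma\,\frac{x^\rho-1}{\rho}\quad\text{for all }x>0.$$

DGS control the extrapolation error through second-order expansions of $\overline F(\xi_\tau)$ and $\xi_\tau/q_\tau$, and through the limit theorem for Weissman's quantile estimator. The bound noted after (2) makes these unnecessary.

**Theorem 2.** *Suppose that $\mathbb E|Y|<\infty$ and that $\mathcal C_2(\gamma,\rho,A)$ holds with $0<\gamma<1$ and $\rho<0$. Let $\tau_n,\tau_n'$ be as above, with $v_n/q_{\tau_n}$ and $v_nA((1-\tau_n)^{-1})$ bounded. If*

$$v_n\left(\frac{\overline\xi_{\tau_n}}{\xi_{\tau_n}}-1\right)=\mathrm O_{\mathbb P}(1)\quad\text{and}\quad v_n(\widehat\gamma-\gamma)\xrightarrow{d}\Gamma,$$

*then*

$$\frac{v_n}{\log d_n}\,\log\frac{\overline\xi^\star_{\tau_n'}}{\xi_{\tau_n'}}\xrightarrow{d}\Gamma. \tag{5}$$

*If in addition $v_n/\log d_n\to\infty$, then*

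$$\frac{v_n}{\log d_n}\left(\frac{\overline\xi^\star_{\tau_n'}}{\xi_{\tau_n'}}-1\right)\xrightarrow{d}\Gamma. \tag{6}$$

By Theorem 1, one may take $\overline\xi_{\tau_n}=\widetilde\xi_{\tau_n}$ when $\gamma<1/2$ and $\mathbb E(Y_-^2)<\infty$.

Convergence (6) is the conclusion of Theorem 3 of DGS. The condition $v_n/\log d_n\to\infty$ is absent from their statement but appears in later ones, such as that of Davison *et al.* (2023). It is automatic when $n(1-\tau_n')$ has a positive limit. It cannot simply be dropped when that limit is zero. Indeed, if $v_n/\log d_n\to0$, the left-hand side of (6) exceeds $-v_n/\log d_n$ with probability tending to one, so any limit is nonnegative.

## 4 Conclusion

For independent data with finite variance and tail index $0<\gamma<1/2$, the Gaussian limit of intermediate sample expectiles follows from one exact identity. The proof accounts for both factors in the asymptotic variance: $V(\gamma)$ is the limiting variance of the normalized sum of excesses over $\xi_{\tau_n}$, and $1/\gamma$ is the limiting slope of the estimating equation. The left tail enters only through the sample mean, which is why its effect can be characterized exactly. Since (2) holds sample by sample, it may also be useful for dependent data, a question we have not pursued.

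## Appendix

**Proof of Theorem 1.** Write $\xi=\xi_{\tau_n}$, $c=c_{\tau_n}$ and $k=n/c$, so that $c\to\infty$ and $k\sim n(1-\tau_n)\to\infty$. For each fixed $\theta$, (1) gives $g_{\tau_n}(\theta)\to+\infty$. Hence $\xi\to\infty$, and we take $n$ so large that $c,\xi>0$. Put

$$W=(Y/\xi-1)_+,\qquad W_i=(Y_i/\xi-1)_+,\qquad R_n=\widetilde\xi_{\tau_n}/\xi .$$

The equation $g_{\tau_n}(\xi)=0$ reads $c\,\mathbb EW=1-\mu/\xi$. Identity (2) for the empirical distribution, with $\theta=\xi$, therefore becomes

$$B_n\,(R_n-1)=\frac1k\sum_{i=1}^n(W_i-\mathbb EW)+\frac{\overline Y_n-\mu}{\xi}, \tag{A.1}$$

where $B_n$ is the average, between $1$ and $R_n$, of the nonincreasing function

$$G_n(x)=1+\frac1k\sum_{i=1}^n\mathbb 1\{Y_i>\xi x\}.$$

If $R_n=1$, we set $B_n=G_n(1)$.

*Step 1: moments.* Let $1\le a<b<\alpha$. By (3), $\overline F(2t)\le2^{-b}\overline F(t)$ for all large $t$. Iteration and monotonicity give $\overline F(tx)/\overline F(t)\le(x/2)^{-b}$ for all such $t$ and all $x\ge1$. In particular $\mathbb E(Y_+^2)<\infty$, since $\alpha>2$. By dominated convergence,

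$$\frac{\mathbb EW^a}{\overline F(\xi)}=\int_1^\infty a(x-1)^{a-1}\frac{\overline F(\xi x)}{\overline F(\xi)}\,dx\longrightarrow m_a:=\int_1^\infty a(x-1)^{a-1}x^{-\alpha}\,dx<\infty .$$

Here $m_1=1/(\alpha-1)$ and $m_2=2/\{(\alpha-1)(\alpha-2)\}$. Since $c\,\mathbb EW\to1$, it follows that

$$c\,\overline F(\xi)\to\alpha-1\qquad\text{and}\qquad c\,\mathbb EW^a\to(\alpha-1)m_a. \tag{A.2}$$

*Step 2: the sum.* Let $Z_n=k^{-1/2}\sum_{i=1}^n(W_i-\mathbb EW)$ and fix $a\in(2,\alpha)$. By (A.2),

$$\operatorname{Var}Z_n=c\,\mathbb EW^2-\frac{(c\,\mathbb EW)^2}{c}\to\frac2{\alpha-2}=V(\gamma),\qquad \frac{n\,\mathbb E|W-\mathbb EW|^a}{k^{a/2}}\le\frac{2^a\,c\,\mathbb EW^a}{k^{a/2-1}}\to0 .$$

Lyapunov's theorem gives $Z_n\xrightarrow{d}\mathcal N(0,V(\gamma))$.

*Step 3: the slope.* By Step 2 and the law of large numbers, the right-hand side of (A.1) tends to zero in probability. As $B_n\ge1$, we get $R_n\xrightarrow{\mathbb P}1$. Hence, for each $\varepsilon\in(0,1)$, with probability tending to one,

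$$G_n(1+\varepsilon)\le B_n\le G_n(1-\varepsilon).$$

For fixed $x>0$, the variable $G_n(x)$ has mean $1+c\overline F(\xi x)$ and variance at most $c\overline F(\xi x)/k$. By (3), (A.2) and Chebyshev's inequality, $G_n(x)\xrightarrow{\mathbb P}1+(\alpha-1)x^{-\alpha}$. Letting $\varepsilon\downarrow0$ shows that $B_n\xrightarrow{\mathbb P}\alpha=1/\gamma$.

Now (A.1) can be written as

$$\sqrt k\,(R_n-1)=\frac{Z_n+M_n}{B_n},\qquad M_n=\frac{\sqrt k\,(\overline Y_n-\mu)}{\xi}. \tag{A.3}$$

Since $\mathbb E(Y_-^2)<\infty$, we have $\mathbb EM_n^2=\operatorname{Var}(Y)/(c\,\xi^2)\to0$, and Slutsky's lemma yields (4). ∎

Step 1 reproves known facts so that the argument is complete. The moment limits are instances of Karamata's theorem, and the doubling bound is a crude form of Potter's inequality [see Bingham *et al.* (1987)]. The first limit in (A.2) is due to Bellini *et al.* (2014).

The assumption $\mathbb E(Y_-^2)<\infty$ was used only in the last sentence of the proof. Identity (A.3) and the limits of $Z_n$ and $B_n$ therefore remain valid under the assumptions of Proposition 1.

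**Proof of Proposition 1.** (i) The stated condition is equivalent to $M_n\xrightarrow{\mathbb P}0$, which is sufficient by (A.3).

Conversely, assume (4). Then $Z_n+M_n\xrightarrow{d}\mathcal N(0,V(\gamma))$ by (A.3). Put $h=\sqrt k/(n\xi)$ and

$$N_n=-h\sum_{i=1}^n\{(Y_i)_--\mathbb EY_-\}.$$

Since $\mathbb E(M_n-N_n)^2=\operatorname{Var}(Y_+)/(c\,\xi^2)\to0$, the variable $Z_n+N_n$ has the same Gaussian limit, and it suffices to prove $N_n\xrightarrow{\mathbb P}0$.

Fix $s\in\mathbb R$, and let $\phi_n=\mathbb Ee^{\mathrm isW/\sqrt k}$ and $\psi_n=\mathbb Ee^{-\mathrm ishY_-}$. Because $WY_-=0$,

$$\mathbb Ee^{\mathrm is(W/\sqrt k-hY_-)}=\phi_n+\psi_n-1=\phi_n\psi_n-(1-\phi_n)(1-\psi_n).$$

We use $|z^n-w^n|\le n|z-w|$ for $|z|,|w|\le1$, and $|1-e^{\mathrm iy}|\le|y|$. The centering constants contribute a common factor of modulus one, so

$$\big|\mathbb Ee^{\mathrm is(Z_n+N_n)}-\mathbb Ee^{\mathrm isZ_n}\,\mathbb Ee^{\mathrm isN_n}\big|\le n\,|1-\phi_n|\,|1-\psi_n|\le\frac{s^2\,\mathbb EW\,\mathbb EY_-}{\xi}\to0 .$$

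Both $\mathbb Ee^{\mathrm is(Z_n+N_n)}$ and $\mathbb Ee^{\mathrm isZ_n}$ tend to $e^{-s^2V(\gamma)/2}\neq0$. Hence $\mathbb Ee^{\mathrm isN_n}\to1$ for every $s$, that is, $N_n\xrightarrow{\mathbb P}0$.

(ii) Let $\varphi$ be the characteristic function of $Y$. We have $\mathbb E(Y_1-Y_2)^2=\infty$, so Fatou's lemma gives

$$\frac{1-|\varphi(t)|^2}{t^2}=\mathbb E\,\frac{1-\cos\{t(Y_1-Y_2)\}}{t^2}\to\infty\quad\text{as }t\to0 .$$

For fixed $\tau$ with $\xi_\tau>0$, put $\beta=\sqrt{1-\tau}/\xi_\tau$ and $L_n(\tau)=\beta\sqrt n\,(\overline Y_n-\mu)$. Then, as $n\to\infty$,

$$\big|\mathbb Ee^{\mathrm iL_n(\tau)}\big|^2=|\varphi(\beta/\sqrt n)|^{2n}\le\exp\big\{-n\big(1-|\varphi(\beta/\sqrt n)|^2\big)\big\}\to0 .$$

For all large $j$ we can thus choose strictly increasing integers $n_j\ge j^2$ such that $|\mathbb Ee^{\mathrm iL_n(1-1/j)}|\le1/2$ whenever $n\ge n_j$. Set $\tau_n=1-1/j$ for $n_j\le n<n_{j+1}$. This sequence is nondecreasing, and it is intermediate because $n(1-\tau_n)\ge j$ on the $j$th block. By construction $L_n(\tau_n)=v_n(\overline Y_n-\mu)/\xi_{\tau_n}$ does not tend to zero in probability, so (4) fails by (i). ∎

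The last proof uses two textbook consequences of $\mathcal C_2(\gamma,\rho,A)$ [de Haan and Ferreira (2006), Theorems 2.3.3 and 2.3.9]. First, $|A|$ is regularly varying. Second, there is a function $A_0\sim A$ such that, for any $\varepsilon,\delta>0$, all large $t$ and all $x\ge1$,

$$\left|\frac{U(tx)/U(t)-x^\gamma}{A_0(t)}-x^\gamma\frac{x^\rho-1}\rho\right|\le\varepsilon x^{\gamma+\rho+\delta}.$$

When $\rho<0$, the choice $\delta=-\rho$ gives, as $t\to\infty$,

$$\frac{U(tx)}{U(t)}=x^\gamma\{1+\mathrm O(|A(t)|)\}\quad\text{uniformly in }x\ge1. \tag{A.4}$$

**Proof of Theorem 2.** Let $t_n=\{(\alpha-1)(1-\tau_n)\}^{-1}$. By the bias conditions and the regular variation of $|A|$ and $U$, both $A(t_n)$ and $1/U(t_n)$ are $\mathrm O(1/v_n)$. So is $1-\tau_n$, since $(1-\tau_n)q_{\tau_n}\le\mathbb EY_+$.

Let $\tau$ stand for either $\tau_n$ or $\tau_n'$, and put $s=\{(\alpha-1)(1-\tau)\}^{-1}$. Then $s$ equals $t_n$ or $d_nt_n$, and $s\ge t_n$ for large $n$. Dividing two instances of (A.4) at $t=t_n$ gives $U(sx)/U(s)=x^\gamma\{1+\mathrm O(1/v_n)\}$ uniformly in $x\ge1$. Now $Y$ has the law of $U(X)$, where $X$ has density $x^{-2}$ on $(1,\infty)$, and $\int_1^\infty(x^\gamma-1)x^{-2}dx=1/(\alpha-1)$. Hence

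$$c_\tau\,\mathbb E\left(\frac Y{U(s)}-1\right)_+=\frac{c_\tau}s\int_1^\infty\left(\frac{U(sx)}{U(s)}-1\right)\frac{dx}{x^2}=(2\tau-1)\{1+\mathrm O(1/v_n)\}=1+\mathrm O(1/v_n).$$

With $\theta=U(s)\ge U(t_n)$, the right-hand side of (2) is therefore $\mathrm O(1/v_n)$, and so is $\xi_\tau/U(s)-1$. Using this at both levels, and then (A.4), we get

$$\frac{\xi_{\tau_n'}}{\xi_{\tau_n}}=\frac{U(d_nt_n)}{U(t_n)}\{1+\mathrm O(1/v_n)\}=d_n^\gamma\{1+\mathrm O(1/v_n)\}.$$

The estimator $\overline\xi_{\tau_n}$ is positive with probability tending to one, and on that event

$$\log\frac{\overline\xi^\star_{\tau_n'}}{\xi_{\tau_n'}}=(\widehat\gamma-\gamma)\log d_n+\log\frac{\overline\xi_{\tau_n}}{\xi_{\tau_n}}+\mathrm O(1/v_n)=(\widehat\gamma-\gamma)\log d_n+\mathrm O_{\mathbb P}(1/v_n).$$

Since $d_n\to\infty$, this proves (5). If $v_n/\log d_n\to\infty$, the logarithm on the left tends to zero in probability, and (6) follows from $e^y-1\sim y$ as $y\to0$. ∎
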